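# How Far Can Federated Evidence Formation Inflate Causal Repair Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal question that one pooled conditional-independence (CI) test would settle can require many tests when each test must be formed inside a single client. The known separation on $n$ variables is linear: one pooled query against $(n-5)/2$ local queries, for DAGs of in-degree two. We determine how large the gap can be. At in-degree two the worst adaptive local cost is $n^4/16+O(n^3)$. With no degree restriction it is exactly $\binom n2 2^{n-2}-1$. At in-degree $d\ge2$ it is within an absolute constant factor of the number of CI queries of order at most $d$, and the factor tends to one as $d$ grows. The upper bounds hold for every federation, including those on which tests of order linear in $n$ are unavoidable. They rely on adaptivity: a repair fixed in advance can need exponentially many local queries even at in-degree two. The adaptive lower bounds extend to randomised protocols and to any prescribed aggregation depth.

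## 1 Introduction

Suppose several hospitals want to know which variables form the Markov blanket of an outcome. One test on their combined records would settle the question, but no hospital has enough patients in every stratum of that test. The hospitals must fall back on tests that at least one of them can run alone.

Anonymous (2026) formalised this situation and proved that the fallback can be arbitrarily more expensive. Their main theorem gives a task on $n=2h+5$ variables whose structural, local and pooled costs are $1{:}h{:}1$. Its graphs have in-degree two. The local cost is therefore at least linear in $n$ in the worst case, while the only evident upper bound is the exponential number of all CI queries. *What is the true worst-case price of forming evidence locally, and does sparsity limit it?*

Sparsity helps in the centralised setting because two non-adjacent variables are separated by one of their parent sets. This argument fails under federation. A parent set may be unsupported at every client, and the only supported separator may contain a constant fraction of all variables. We show that bounded in-degree nevertheless limits the adaptive cost, and we give matching constructions. There are three contributions.

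- **A sharp distortion law.** Let $M(n,d)$ be the number of CI queries of order at most $d$. For $d\ge2$ and $n\ge d+3$, the largest adaptive local cost of a one-query task lies between $(c_d-O(n^{-2}))M(n,d)$ and $(1+20/n)M(n,d)$, where $c_d\ge1/4$ and $c_d\to1$. For unrestricted DAGs we obtain the exact value.
- **The leading term for every federation at in-degree two.** If $f$ pairs of variables can be conditioned on locally and $\bar f$ pairs cannot, the worst cost is $f\bar f+O(n^3)$. In the graph class of the earlier theorem, the optimal separation is thus $n^4/16+O(n^3)$.
- **An exponential gap for repairs fixed in advance.** At in-degree two, the smallest locally formable exact repair of a one-query task can have $\Omega(\varphi^n/n)$ queries, where $\varphi$ is the golden ratio.

## 2 Related Work

**Federated repair.** The model, the $1{:}h{:}1$ question and bounded aggregation are due to Anonymous (2026). So is the coupling argument that we use for randomised protocols. Our Thm. 1 and Cor. 1 strengthen their Theorem 1 and Corollary 1. That work gives no general upper bound in terms of the number of variables or the in-degree.

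**CI-query complexity.** Zhang et al. (2024) derive exponential lower bounds by deleting one edge from a clique. Franquesa Monés et al. (2026) show that $n^{O(s)}$ tests suffice and $2^s-s-1$ are necessary, where $s$ is the largest undirected clique size of the essential graph. Harviainen et al. (2026) show that one oracle error can force all $\binom n2 2^{n-2}$ tests. They also discuss almost complete DAGs with a single separation, crediting Faller & Janzing (2025). These results concern an oracle that answers every query. The almost complete DAG is the starting point of our lower bounds, and Thm. 1(c) is a short application of it. At bounded in-degree we embed it in a sparse graph whose other separations the federation hides.

**Restricted conditioning sets and exact learning.** Wienöbst & Liśkiewicz (2020) and Kocaoglu (2023) study what low-order tests identify, and Lee et al. (2025) allow a prescribed collection of conditioning sets. We ask how many of the available tests must be run, and obtain a bound independent of the size of the collection. Claassen et al. (2013) assemble large separators from small ones for bounded-degree models with latent variables, with arbitrary conditioning on observed variables. Our protocol uses majority-vote halving (Littlestone, 1988) with short refutations, in the manner of Hegedűs (1995). The new step is to show that at most three available queries always halve the candidate class or permanently exclude a local piece of graph structure.

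## 3 Problem Formulation

We use the model of Anonymous (2026), with unit costs, all CI queries admissible, and the all-strata readiness rule of their main theorem.

**Target-specific repair.** Let $V$ be a set of $n$ finite-valued variables. A *query* $(x,y\mid S)$ consists of an unordered pair of distinct variables and a set $S\subseteq V\setminus\{x,y\}$. Its *order* is $|S|$. Its *label* in a DAG is "independent" if $S$ d-separates $x$ and $y$, and "dependent" otherwise. The number of queries of order at most $d$ is
$$M(n,d):=\binom n2\sum_{j=0}^{d}\binom{n-2}{j}.$$

A *task* is a class $\mathcal G$ of DAGs on $V$ together with a target summary $\mathcal L_T$ defined on $\mathcal G$. A task is connected, or has in-degree at most $d$, if all its graphs do. An *exact repair* is a set of queries whose labels distinguish any two graphs with different summaries. The least size of an exact repair is $C^{\rm str}$. A query that is an exact repair on its own is *target-sufficient*.

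**Evidence formation.** A federation consists of $K$ client tables and a threshold $m$. A set $S$ is *ready at depth $b$* if some coalition of at most $b$ clients holds at least $m$ rows in every joint state of $S$. Let $\Delta_b$ be the family of such sets. Then $\Delta_1$ describes the local interface and $\Delta_K$ the pooled one. Merging strata only increases counts, so each $\Delta_b$ is *hereditary*: it contains all subsets of its members.

Given a family $\Delta$, a query is *visible* if its conditioning set belongs to $\Delta$. Visible queries return their correct labels, and all others abstain. A task is *$\Delta$-repairable* if its visible labels determine its summary.

**Costs.** A protocol knows the task and $\Delta$, and learns about the true graph only through responses. Let $C^{\rm ad}(\Delta)$ be the least worst-case number of queries of a deterministic adaptive protocol that always outputs the correct summary. Put $C^{\rm loc,ad}:=C^{\rm ad}(\Delta_1)$ and $C^{\rm pool,ad}:=C^{\rm ad}(\Delta_K)$.

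The earlier theorem measures costs after a target-sufficient baseline query has abstained and been removed. To cover that formulation, call an instance *baseline-robust* if every target-sufficient query abstains locally and removing any one of them changes none of the stated costs.

**Definition 1 (Worst-Case Distortion).** *Let $D(n,d)$ be the maximum of $C^{\rm loc,ad}$ over all federations and all $\Delta_1$-repairable tasks on $n$ variables that have in-degree at most $d$ and satisfy $C^{\rm str}=C^{\rm pool,ad}=1$.*

In this notation, Anonymous (2026) proved $D(n,2)\ge(n-5)/2$ for odd $n\ge9$.

## 4 Extremal Cost of Federated Repair

### 4.1 From Low-Order Labels to All Visible Labels

At in-degree $d$, the visible labels of order at most $d$ need not determine the other visible labels (see Thm. 3). The missing information is nevertheless cheap to obtain.

**Proposition 1 (Completion of Low-Order Evidence).** *Let $\Delta$ be hereditary and let $\mathcal G$ have in-degree at most $d$. Once the visible labels of order at most $d$ are known, a deterministic protocol determines all visible labels with at most*
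$$n\sum_{j=1}^{d}\binom{n-1}{j}+(3n+5)\binom n2 \tag{1}$$
*further queries.*

**Proof idea.** Take a minimal conditioning set on which the remaining candidates disagree, and form their majority vote. Some candidate has an edge, a collider or a parent set that contradicts this vote on at most three queries. Asking those queries either halves the class or rules out that feature for good. App. B gives the proof.

### 4.2 How Far Local Formation Can Inflate Adaptive Cost

For $d\ge2$ put $c_d:=(1-1/d)\,d^{-1/(d-1)}$. Both factors are at least $1/2$, so $c_d\ge c_2=1/4$. Also $c_d=1-O(\log d/d)$.

**Theorem 1 (Sharp Client-Local Repair-Cost Distortion).** *In (a) and (b), let $d\ge2$ and $n\ge d+3$.*

**(a) Separation.** *For all $K\ge2$ and $m\ge2$ there are a connected task of in-degree at most $d$ on $n$ binary variables and a $K$-client federation with threshold $m$ such that*
$$C^{\rm str}=1,\qquad C^{\rm loc,ad}=h\ \ge\ c_d\Big(1-2\big/\tbinom nd\Big)M(n,d),\qquad C^{\rm pool,ad}=1. \tag{2}$$
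*The instance is baseline-robust. Every randomised local protocol with worst-case error at most $\delta<1/2$ makes at least $(1-2\delta)h$ queries in expectation on a designated reference graph.*

**(b) Matching upper bound.** *For every hereditary $\Delta$, every $\Delta$-repairable task of in-degree at most $d$ satisfies*
$$C^{\rm ad}(\Delta)\le(1+20/n)\,M(n,d).$$

**(c) Unrestricted DAGs.** *For every $n\ge3$,*
$$D(n,n-1)=\binom n2 2^{n-2}-1.$$
*The value is attained with binary variables for all $K\ge2$ and $m\ge2$.*

*In particular, $D(n,d)=\Theta(n^{d+2})$ for fixed $d\ge2$, and $D(n,d)/M(n,d)\to1$ as $d\to\infty$, uniformly over $n\ge d+3$.*

**Remark 1 (Size of the gap).** On 25 variables the earlier construction forces 10 local queries. Part (a) forces more than $20{,}000$ at the same in-degree, and part (c) forces about $2.5\times10^9$. In each case one pooled query suffices.

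**Proof idea.** Plant one independence $(a,b\mid S)$ in a small, almost complete DAG. Give all other variables a common parent set that contains $a$ and $b$ and is not locally ready. The planted independence is then the only visible one. A random choice of ready sets makes about a $c_d$ fraction of the low-order queries plantable, and a protocol must try them all. Part (b) follows from Prop. 1. App. C proves the theorem and the next two corollaries.

**Corollary 1 (Persistence under Bounded Aggregation).** *Let $d,n,m,h$ be as in Thm. 1(a). Let $K\ge b_0\ge2$, and let $\nu\ge1$ be an integer with $m\nu^d\ge b_0$. With $\nu+1$ states per variable, the same task has a $K$-client federation on which $C^{\rm ad}(\Delta_b)=h$ for $b<b_0$ and $C^{\rm ad}(\Delta_b)=1$ for $b\ge b_0$. The randomised lower bound holds for every $b<b_0$.*

A large gap also arises when all clients sample from the same population.

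**Corollary 2 (Homogeneous Random Federations).** *Let $d\ge3$, $n\ge d+3$, $K\ge2$, $0<\eta<1$ and $m\ge40\big(d\ln(2n)+\ln(1/\eta)\big)$. There is a connected binary task of in-degree at most $d$, with a strictly positive faithful law for each candidate, for which the following holds. If the clients independently draw $3m2^{d-2}$ i.i.d. rows each from the true candidate's law, then with probability at least $1-\eta$,*
$$C^{\rm str}=1,\qquad C^{\rm loc,ad}=M(n,d-1),\qquad C^{\rm pool,ad}=1.$$
*On this event, $M(n,d-1)$ is the total number of locally visible queries.*

### 4.3 Which Federations Are Worst at In-Degree Two

For $d=2$, Thm. 1 leaves a factor of four between the bounds. The lower bound has the correct constant.

**Theorem 2 (Exact Leading Term at In-Degree Two).** *Let $\Delta$ be a non-empty hereditary family with $f$ members of size two, and put $\bar f:=\binom n2-f$. The maximum of $C^{\rm ad}(\Delta)$ over $\Delta$-repairable tasks of in-degree at most two with $C^{\rm str}=1$ is*
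$$f\bar f+O(n^3),$$
*with an absolute implied constant. Moreover, $D(n,2)=n^4/16+O(n^3)$.*

**Remark 2 (Partial support is the costliest).** When few pairs are ready, there are few tests to try. When almost all are ready, a graph has few ways to hide an independence. The leading term peaks when half of the pairs are ready.

**Proof idea.** Ask the order-two queries whose conditioning pair is ready and whose endpoint pair is not. Another $O(n^3)$ queries give a prediction that can fail only when the conditioning set is a true parent set. Each failure is exposed by a spanning-tree test or by a query whose endpoints form a later parent set. The failures can therefore be traced backwards through the graph. App. D gives the proof.

### 4.4 When Sparsity Gives No Protection

**Theorem 3 (Exponential Distortion of Fixed Repairs).** *Let $1\le k<\ell$, $K\ge2$ and $m\ge2$. There is a baseline-robust, connected, binary instance on $n=\ell+k+2$ variables, with in-degree two, $K$ clients and threshold $m$, such that:*

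1. *$C^{\rm str}=C^{\rm pool,ad}=1$;*
2. *the smallest exact repair consisting of locally visible queries has exactly $\binom\ell k$ queries;*
3. *the locally visible queries of order below $k$ do not determine the target.*

*For given $n$, the best choice of $k$ gives $\binom\ell k=\Omega(\varphi^n/n)$, where $\varphi=(1+\sqrt5)/2$.*

**Remark 3 (The value of adaptivity).** By Thm. 1(b), the same task has adaptive local cost $O(n^4)$. Hospitals that must commit to their list of tests in advance can thus pay exponentially more than hospitals that choose tests one at a time.

The upper bounds also depend on the form of the interface.

**Proposition 2 (Both Interface Properties Are Needed).** *Repairable tasks of in-degree two with $C^{\rm str}=1$ can have adaptive cost $2^{\Omega(n)}$ in either of the following settings: (i) visibility is closed under shrinking the conditioning set but may depend on the endpoints; (ii) visibility depends only on the conditioning set, but $\Delta$ is not hereditary.*

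App. E proves Thm. 3 and Prop. 2.

## 5 Conclusion

At in-degree $d\ge2$, local evidence formation can make a one-query task about as expensive as running every test of order at most $d$. For adaptive protocols it cannot do appreciably worse. The worst case is exact for unrestricted DAGs, and its leading term is determined for $d=2$ and for $d\to\infty$.

Three questions remain open. For fixed $d\ge3$, the leading constant is located only within $[c_d,1]$. The base $\varphi$ in Thm. 3 is not shown to be optimal. Finally, our protocols take majorities over the candidate class, so they bound the number of queries and not the running time.

## Reproducibility Statement

All results are analytic, and no experiments are reported. The appendix proves them from the three standard facts stated in App. A and the Chernoff bound.

# Appendix

## A Notation and Rules for d-Connection

Write $\mathrm{pa}(x)$ for the parent set of $x$. Every vertex counts as its own ancestor and descendant. During a protocol, a *survivor* is a candidate consistent with all answers so far. The true graph always survives.

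A walk may repeat vertices and edges. It is *$S$-open* if its ends lie outside $S$, every collider occurrence lies in $S$, and every other occurrence lies outside $S$. For $x,y\notin S$, write $x\sim_S y$ if an $S$-open walk joins them. Walks of length zero count, so $\sim_S$ is reflexive and symmetric.

We use three standard facts.

- For distinct $x,y\notin S$, the relation $x\sim_S y$ holds exactly when $S$ does not d-separate them (Shachter, 1998).
- The Markov blanket of $T$ consists of its parents, its children and their other parents. It d-separates $T$ from every remaining vertex (Pearl, 1988).
- For a DAG with finite state spaces, each of size at least two, almost every choice of conditional probability tables is faithful (Meek, 1995). Strictly positive faithful laws are therefore dense among its Markov laws.

The tail of any edge of an $S$-open walk lies outside $S$. If we follow the walk onwards from that tail along the edge, we trace a directed path until we reach a collider, which lies in $S$, or an end of the walk. This gives the *local Markov property*: if $\mathrm{pa}(x)\subseteq S$ and $S\cup\{y\}$ contains no descendant of $x$, then $x\not\sim_S y$.

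For a DAG $G$ and a reflexive symmetric relation $\approx$ on $V\setminus S$, consider the following rules, in which $x,y,u,p,q\notin S$.

- **(R1)** If $p\to x$ and $p\approx y$, then $x\approx y$.
- **(R2)** If $p\to s\leftarrow q$ with $s\in S$ (possibly $p=q$), $x\approx p$ and $q\approx y$, then $x\approx y$.
- **(R3)** If $\mathrm{pa}(x)\not\subseteq S$ and $x\approx y$, then $p\approx y$ for some $p\in\mathrm{pa}(x)\setminus S$.
- **(R4)** If $\mathrm{pa}(x)\subseteq S$, $u\approx x$ and $x\approx y$, then $u\approx y$.

Each rule involves only the parents of one vertex and the single conditioning set $S$. None has an ancestry hypothesis.

**Lemma 1 (Local rules).** *The relation $\sim_S$ of $G$ satisfies (R1)–(R4). It is contained in every reflexive symmetric relation that satisfies (R1) and (R2) for $G$.*

*Proof.* For (R1), prepend $x\leftarrow p$ to an open walk from $p$ to $y$. For (R2), join the two walks through $p\to s\leftarrow q$. In both cases the new interior occurrences of $p$ and $q$ are non-colliders outside $S$.

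For (R3), take an open walk from $x$ to $y$. If it begins with $x\leftarrow p$, then $p\notin S$, and deleting that edge gives $p\sim_S y$. Otherwise the walk is trivial or begins with an edge out of $x$. Then prepend $p\to x$ for any $p\in\mathrm{pa}(x)\setminus S$.

For (R4), no open walk uses an edge into $x$, since its tail would lie in $S$. So $x$ is not a collider when the two walks are joined.

For the containment, induct on the length of an open walk from $x$ to $y$. Length zero is covered by reflexivity. If the walk has a collider $p\to s\leftarrow q$, apply induction to the parts from $x$ to $p$ and from $q$ to $y$, and then (R2). If it has no collider, at least one end edge points to its end, say $x\leftarrow p$. Apply induction to the rest of the walk, and then (R1). □

**Lemma 2 (Separations forced by smaller conditioning sets).** *Suppose $G$ and $G'$ have the same relation $\sim_{S'}$ for every $S'\subsetneq S$, and $x\not\sim_S y$ in $G$. Then $x\not\sim_S y$ in $G'$ provided that either*

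1. *$x\not\sim_{S\setminus\{s\}}y$ in $G$ for some $s\in S$; or*
2. *$\mathrm{pa}_G(x)\subsetneq S$ and $y$ is not a descendant of $x$ in $G$.*

*Proof.* (1) Put $S'=S\setminus\{s\}$. In any DAG with $x\not\sim_{S'}y$ we have
$$x\sim_S y\iff x\sim_{S'}s\ \text{ and }\ y\sim_{S'}s. \tag{3}$$
This is a form of Pearl's (1988) weak transitivity, and we include the argument. An $S$-open walk from $x$ to $y$ must visit $s$, as otherwise it would be $S'$-open. Its parts up to the first visit and from the last visit are $S'$-open. Conversely, cut $S'$-open walks from $x$ and from $y$ at their first visits to $s$, and join them. The single occurrence of $s$ must be a collider because $x\not\sim_{S'}y$. The joined walk is therefore $S$-open.

Eq. (3) applies to both graphs, and its right-hand side is the same in both.

(2) We find an $s$ as in (1), working in $G$. If $S$ contains no descendant of $x$, take any $s\in S\setminus\mathrm{pa}(x)$ and use the local Markov property.

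Otherwise let $s$ be the last descendant of $x$ in $S$, in some topological order. An $(S\setminus\{s\})$-open walk from $x$ to $y$ would have to visit $s$, since $x\not\sim_S y$. It would do so at a non-collider, so it would contain an edge out of $s$. Following that edge leads to a proper descendant of $s$ in $S\cup\{x,y\}$. The choice of $s$, acyclicity and the hypothesis on $y$ exclude the three possibilities. □

## B Proof of the Completion Bound

We prove Prop. 1. All survivors agree on the visible labels of order at most $d$. While they disagree on some visible label, the protocol performs the following round.

Choose an inclusion-minimal $S\in\Delta$ on which the survivors' relations $\sim_S$ are not all equal. Then $|S|>d$. Since $\Delta$ is hereditary, the survivors agree on every proper subset of $S$. Write $x\approx y$ if at least half of the survivors have $x\sim_S y$. This relation is reflexive and symmetric. Any answer that contradicts it removes at least half of the survivors. All queries of the round condition on $S$, so they are visible.

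**Case 1: $\approx$ violates (R1) or (R2) for some survivor.** Ask the pairs that occur in one violated instance, omitting pairs with equal entries. There are at most three.

Either some answer contradicts $\approx$, or every remaining survivor has labels that violate this instance. In the latter event, Lemma 1 shows that no remaining survivor contains the edge $p\to x$ (for (R1)) or the configuration $p\to s\leftarrow q$ (for (R2)). Call a vertex with one or two specified incoming edges a *pattern*. A pattern that occurred among the survivors has then disappeared permanently.

**Case 2: $\approx$ satisfies (R1) and (R2) for every survivor.** By Lemma 1, $\approx$ contains the relation $\sim_S$ of every survivor. The survivors disagree, so the containment is strict for some survivor $G$. Fix a topological order of $G$. Among pairs with $x\approx y$ and $x\not\sim_S y$ in $G$, choose one with the least sum of positions.

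Suppose both $\mathrm{pa}_G(x)$ and $\mathrm{pa}_G(y)$ lie in $S$. Name the vertices so that $y$ is not a descendant of $x$. Since $|S|>d$, we have $\mathrm{pa}_G(x)\subsetneq S$. Lemma 2(2) then gives $x\not\sim_S y$ in every survivor, which contradicts $x\approx y$.

We may therefore name the vertices so that $\Pi:=\mathrm{pa}_G(x)\not\subseteq S$. For each $p\in\Pi\setminus S$, rule (R1) gives $p\not\sim_S y$ in $G$. The choice of the pair gives $p\not\approx y$. By the containment, $p\not\sim_S y$ in *every* survivor.

Ask the single query $(x,y\mid S)$. The answer "independent" contradicts $\approx$. After the answer "dependent", rule (R3) shows that no remaining survivor has $\mathrm{pa}(x)=\Pi$. The pair $(x,\Pi)$ has then disappeared permanently.

**Counting.** Every round is of one of three kinds.

| Outcome | Number of rounds | Queries per round |
|---|---|---|
| The survivors are at least halved | at most $\log_2\lvert\mathcal G\rvert\le\binom n2\log_2 3$ | at most 3 |
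| A pattern disappears | at most $n\big(n-1+\binom{n-1}2\big)=n\binom n2$ | at most 3 |
| A pair $(x,\Pi)$ disappears | at most $n\sum_{j=1}^d\binom{n-1}j$ | 1 |

The protocol therefore terminates. Since $3\log_23<5$, its cost is at most (1). □

## C Proof of the Sharp Distortion Law

### C.1 The Upper Bound

To prove Thm. 1(b), ask all visible queries of order at most $d$ and then apply Prop. 1. Put $A:=\sum_{j\le d}\binom{n-2}j$ and $M:=M(n,d)=\binom n2A$, and recall that $n\ge5$.

Pascal's rule gives $\sum_{j\le d}\binom{n-1}j\le2A$. The first term of (1) is thus at most $4M/(n-1)\le5M/n$.

Since $d\ge2$, we have $A\ge(n^2-3n+4)/2$. The second term of (1) is thus at most $M(6n+10)/(n^2-3n+4)\le15M/n$. The last inequality is equivalent to $9n^2-55n+60\ge0$, which holds for $n\ge5$.

The total is at most $(1+20/n)M$. The protocol then knows all visible labels, and these determine the summary. □

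### C.2 Realising a Hereditary Interface

**Lemma 3 (Support realisation).** *Let $\Delta$ be hereditary, and let $B\notin\Delta$ be a non-empty set whose proper subsets all lie in $\Delta$. Let $K\ge b_0\ge2$ and $m\nu^{|B|}\ge b_0$. With states $\{0,\dots,\nu\}$ for each variable, there is a $K$-client federation with threshold $m$ such that $\Delta_b=\Delta$ for $b<b_0$ and $\Delta_b=\Delta\cup\{B\}$ for $b\ge b_0$.*

*Proof.* The *support* of a row is its set of non-zero coordinates. Give each client $m$ copies of every row whose support lies in $\Delta$. Next take $m$ copies of each of the $\nu^{|B|}$ rows with support exactly $B$. Distribute these extra rows among clients $1,\dots,b_0$, giving each at least one.

Every $Z\in\Delta$ is ready at every client, because each state of $Z$ extends by zeros to a row with support in $\Delta$. The same rows supply every state of $B$ that has a zero coordinate. The other states of $B$ occur only in the extra rows, exactly $m$ times each. So $B$ is ready for a coalition exactly when the coalition contains clients $1,\dots,b_0$.

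Finally, $\Delta\cup\{B\}$ is hereditary and contains the support of every row. A set outside it lies in no support, so it is never ready. □

The choice $\nu=1$, $b_0=2$ gives binary federations for all $K,m\ge2$. The tables have positive probability under any strictly positive faithful law of any candidate. They are therefore legal instances in the sense of Anonymous (2026).

### C.3 Sparse Graphs with One Visible Separation

Let $d\ge2$ and $n\ge d+3$, and let $J=(a,b\mid S)$ have order at most $d$. A *hub* for $J$ is a $d$-element set $\Pi$ that contains $a$ and $b$ and satisfies $|\Pi\cup S|\le d+1$ or $\Pi\subseteq S\cup\{a,b\}$.

Every such $J$ has at least $d-1$ hubs. If $|S|=d$, add any $d-2$ elements of $S$ to $\{a,b\}$, which gives $\binom d2\ge d-1$ hubs. If $|S|<d$, extend $S\cup\{a,b\}$ to a set of size $d+1$ and delete any one element other than $a,b$.

Given a hub $\Pi$, put $W:=\Pi\cup S$. List $W$ with $S$ first, then $a,b$, then the remaining vertices. Define $G_{J,\Pi}$ to contain all forward edges within $W$ except $a\to b$, and give every vertex outside $W$ the parent set $\Pi$.

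Either $|W|\le d+1$, or $W=S\cup\{a,b\}$ with $|S|=d$. In both cases the in-degree is at most $d$. Some vertex lies outside $W$ and joins $a$ to $b$, so the graph is connected.

**Lemma 4 (One planted separation).** *Among the queries whose conditioning set does not contain $\Pi$, only $J$ is independent in $G_{J,\Pi}$.*

*Proof.* The local Markov property at $b$ shows that $J$ is independent. Now let $Z\not\supseteq\Pi$, choose $p\in\Pi\setminus Z$, and consider a query $(u,v\mid Z)$.

Suppose $u\notin W$. If $v\notin W$, the walk $u\leftarrow p\to v$ is open. If $v\in\Pi$, then $u$ and $v$ are adjacent. If $v\in W\setminus\Pi$, then $v\notin\{a,b\}$, so $v$ is adjacent to $p$. The walk $u,p,v$ is then open because $p\to u$.

Suppose $u,v\in W$. They are adjacent unless $\{u,v\}=\{a,b\}$. Every vertex of $S$ is a common parent of $a$ and $b$, and every vertex outside $S\cup\{a,b\}$ is a common child. A separator must contain all of the former and none of the latter, so it equals $S$. □

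Fix a hereditary $\Delta$ and a $d$-element set $B\notin\Delta$. Call a query *plantable* if it is visible, has order at most $d$, and has a hub outside $\Delta\cup\{B\}$.

**Lemma 5 (Hard task).** *Suppose there are $h\ge2$ plantable queries. Then there is a connected task of in-degree at most $d$ with $C^{\rm str}=1$ and $C^{\rm ad}(\Delta)=h$. At least three queries with conditioning set $B$ are target-sufficient, and no visible query is. Every randomised protocol with error at most $\delta$ has expected cost at least $(1-2\delta)h$ on the reference graph.*

*Proof.* For each plantable $J$, choose a hub $\Pi\notin\Delta\cup\{B\}$ and put $G_J:=G_{J,\Pi}$. Let the reference graph $G^\star$ be a complete DAG on $B$, with parent set $B$ at every other vertex. The candidates are $G^\star$ and the graphs $G_J$. Fix $T\notin B$, and let the summary record whether the Markov blanket of $T$ equals $B$.

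*Sufficient queries.* All $\binom{n-d}2\ge3$ queries with conditioning set $B$ are independent in $G^\star$. They are all dependent in each $G_J$, by Lemma 4. Indeed, $B$ does not contain the hub of $J$, and $B$ is not the conditioning set of $J$. Thus $B$ is the Markov blanket of $T$ in $G^\star$ and in no $G_J$. Each of these queries is target-sufficient, and $C^{\rm str}=1$.

*Deterministic cost.* By heredity, no member of $\Delta$ contains $B$ or a chosen hub. In $G^\star$, two non-adjacent vertices have every element of $B$ as a common parent, so every visible label is "dependent". By Lemma 4, the visible labels of $G_J$ differ from those of $G^\star$ exactly at $J$.

A protocol that omits a plantable $J$ on $G^\star$ has the same transcript on $G_J$, and so errs on one of them. Asking all $h$ plantable queries suffices. Hence $C^{\rm ad}(\Delta)=h$. As $h\ge2$, no visible query is target-sufficient.

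*Randomised cost.* Run the protocol on $G^\star$ and $G_J$ with the same random seed. If the first run does not ask $J$, the two outputs coincide and one of them is wrong. That event therefore has probability at most $2\delta$. Summing over plantable $J$ gives the bound. □

### C.4 Choosing the Interface

*Proof of Thm. 1(a) and Cor. 1.* Put $\theta:=d^{-1/(d-1)}$. Form a family $\mathcal H$ by including each $d$-element set independently with probability $1-\theta$. Independently choose a uniformly random $d$-element set $B$. Let $\Delta$ consist of all sets of size below $d$ and all $d$-element sets outside $\mathcal H\cup\{B\}$.

Fix $J=(a,b\mid S)$ of order at most $d$. Its hubs differ from $S$, and there are at least $d-1$ of them. So with probability at least $\theta(1-\theta^{d-1})=c_d$, we have $S\notin\mathcal H$ and some hub lies in $\mathcal H$.

Given such an $\mathcal H$, fix one of these hubs. With probability at least $1-2/\binom nd$, the set $B$ is neither that hub nor $S$. In that case $J$ is plantable.

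By linearity of expectation, some choice of $\mathcal H$ and $B$ gives a number $h$ of plantable queries that satisfies (2). In particular $h\ge\frac14\cdot\frac45\cdot M(5,2)=14$.

Apply Lemma 5 to this choice, and realise $\Delta$ and $B$ by Lemma 3. Below depth $b_0$ the cost is $h$. From depth $b_0$ on, at least three target-sufficient queries are visible, so the cost is one. Removing a target-sufficient query leaves at least two of these and removes no locally visible query. This proves baseline-robustness. Thm. 1(a) is the case $\nu=1$, $b_0=2$. □

### C.5 Unrestricted DAGs

*Proof of Thm. 1(c).* There are $Q:=\binom n22^{n-2}$ queries. Consider a locally repairable task with a target-sufficient query. If that query is locally visible, the local cost is at most one. Otherwise at most $Q-1$ queries are visible, and asking all of them suffices.

For the lower bound, associate a DAG $F_J$ with each query $J=(a,b\mid S)$. List $V$ with $S$ first, then $a,b$, then the rest, and include all forward edges except $a\to b$. As in Lemma 4, $J$ is the only independent query of $F_J$.

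Fix distinct $X,T$, and put $B:=V\setminus\{X,T\}$ and $J_0:=(X,T\mid B)$. Take all the $F_J$ as candidates, and let the summary record whether $X$ is in the Markov blanket of $T$. This fails only in $F_{J_0}$, so $J_0$ is target-sufficient.

Apply Lemma 3 to the family of all sets not containing $B$. Then $J_0$ is visible after pooling and is the only locally invisible query. For $J\ne J_0$, the only locally visible query that distinguishes $F_{J_0}$ from $F_J$ is $J$. All $Q-1$ of these queries must be asked on $F_{J_0}$. □

### C.6 Homogeneous Random Federations

*Proof of Cor. 2.* Let $\Delta$ consist of all sets of size below $d$, and fix a $d$-element set $B$. Every visible query has at least $d-1\ge2$ hubs, none of them in $\Delta$, so it is plantable. Lemma 5 gives a task with $h=M(n,d-1)$.

The uniform law is Markov to every DAG. By density, each candidate has a faithful law in which every atom has probability at least $\frac56\,2^{-n}$.

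A client holds fewer than $m2^d$ rows, so no set of size $d$ is locally ready. At the first client, each state of each $(d-1)$-element set has expected count at least $5m/4$. In the pooled table, so does each state of $B$.

By the Chernoff bound, a binomial variable with mean $\mu\ge5m/4$ falls below $m\le4\mu/5$ with probability at most $e^{-\mu/50}\le e^{-m/40}$. There are $2^{d-1}\binom n{d-1}+2^d\le(2n)^d$ such counts. With probability at least $1-\eta$, therefore, $\Delta_1=\Delta$ and $B\in\Delta_K$. Lemma 5 gives the three costs. □

## D Proof of the In-Degree-Two Law

### D.1 The Lower Bound

If $\bar f=0$, the lower bound is trivial. Otherwise choose a pair $B\notin\Delta$. A query $(a,b\mid S)$ is plantable whenever $S$ is a pair in $\Delta$ and $\{a,b\}\notin\Delta\cup\{B\}$, since $\{a,b\}$ is a hub for it.

A pair meets fewer than $2n$ pairs, so there are at least $(\bar f-1)(f-2n)\ge f\bar f-O(n^3)$ plantable queries. If there are at least two and $n\ge5$, apply Lemma 5. In the remaining cases $f\bar f=O(n^3)$ and there is nothing to prove.

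### D.2 A Detectable Parent Pair

**Lemma 6.** *Let $Z=\{p,q\}$, and let DAGs $G$ and $G'$ have the same relations $\sim_Z$, $\sim_{\{p\}}$ and $\sim_{\{q\}}$. Suppose that in $G$ some vertex $c$ has parent set $Z$, the vertices $p,q$ are non-adjacent, and $p\sim_\varnothing q$. Then some vertex has parent set $Z$ in $G'$.*

*Proof.* Call $u\notin Z$ *linked* if $u\sim_{\{q\}}p$ and $u\sim_{\{p\}}q$. This property is the same in both graphs.

*Step 1: working in $G$.* By symmetry, assume that $p$ is not an ancestor of $q$. Let $\tau$ be a shortest collider-free walk from $p$ to $q$. It meets $Z$ only at its ends. It is not directed from $p$ to $q$, so it begins with an edge $p\leftarrow r$. Non-adjacency gives $r\notin Z$. The local Markov property gives $c\not\sim_Z r$.

Every $u$ with $u\sim_Z c$ is a descendant of $c$, again by the local Markov property. The directed paths from $p$ and from $q$ through $c$ show that $u$ is linked.

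Every $u$ with $u\sim_Z r$ is also linked. To see this, take a $Z$-open walk from $u$ to $r$ and append $r\to p$. Cutting the result at its first visit to $p$ gives a $\{q\}$-open walk from $u$ to $p$. If we instead append $\tau$ as well and cut at the first visit to $q$, we get a $\{p\}$-open walk from $u$ to $q$.

*Step 2: working in $G'$.* Starting from $c$, move to a parent outside $Z$ for as long as possible. This ends at a vertex $c'\notin Z$ with $\mathrm{pa}(c')\subseteq Z$ and $c'\sim_Z c$. Obtain $r'$ from $r$ in the same way. By Step 1, both $c'$ and $r'$ are linked. Also $c'\not\sim_Z r'$, since otherwise repeated use of (R1) would give $c\sim_Z r$.

Suppose that neither $c'$ nor $r'$ has parent set $Z$. Write $Z=\{z_1,z_2\}$ with $z_2$ not an ancestor of $z_1$. A vertex outside $Z$ with parent set $\{z_2\}$ is separated from $z_1$ by $\{z_2\}$, so it is not linked. Hence $\mathrm{pa}(c')$ and $\mathrm{pa}(r')$ are contained in $\{z_1\}$. It follows that $z_2$ is an ancestor of none of $c'$, $r'$ and $z_1$.

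Take $\{z_1\}$-open walks from $c'$ and from $r'$ to $z_2$, cut at their first visits to $z_2$. Each ends with an edge into $z_2$, because an edge out of $z_2$ would lead along a directed path to $z_1$ or to the other end. Joining the two walks gives $c'\sim_Z r'$, a contradiction. □

### D.3 The Protocol

Let $\mathcal F$ be the set of pairs in $\Delta$. We determine all visible labels of order at most two with $f\bar f+O(n^3)$ queries. Prop. 1 then supplies the remaining labels with $O(n^3)$ more.

**Stage 1.** Ask every visible query of order at most one. Also ask every $(p,q\mid S)$ with $S\in\mathcal F$ and $\{p,q\}\notin\mathcal F$. This costs at most $f\bar f+O(n^3)$.

**Stage 2.** For $S\in\mathcal F$, let $\approx_S$ be the current majority relation, defined as in App. B. While some $\approx_S$ violates one of (R1)–(R4) for some survivor, ask the pairs in a violated instance and recompute the majorities. At in-degree two, an instance involves at most three pairs.

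Each rule instance is implied by the parent set of a single vertex. By Lemma 1, each round therefore halves the survivors or permanently excludes one parent set for one vertex. The stage costs $O(n^3)$.

Now freeze the relations $\approx_S$, and let $\mathcal G_0$ be the set of survivors at this moment. Call $S\in\mathcal F$ *exceptional* for $G\in\mathcal G_0$ if the relation $\sim_S$ of $G$ differs from $\approx_S$.

**Lemma 7.** *If $S$ is exceptional for $G\in\mathcal G_0$, then there are vertices $x\approx_S y$ such that $\mathrm{pa}_G(x)=S$, $\mathrm{pa}_G(y)\subseteq S$, and $y$ is not a descendant of $x$ in $G$.*

*Proof.* By Lemma 1, $\approx_S$ strictly contains the relation $\sim_S$ of $G$. Choose a pair with $x\approx_S y$ and $x\not\sim_S y$ that has the least sum of positions in a topological order of $G$.

If $\mathrm{pa}(x)\not\subseteq S$, then (R3) for $\approx_S$ gives a parent $p\notin S$ of $x$ with $p\approx_S y$. Rule (R1) gives $p\not\sim_S y$, contradicting the choice of the pair. So $\mathrm{pa}(x)\subseteq S$, and likewise $\mathrm{pa}(y)\subseteq S$.

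Name the vertices so that $y$ is not a descendant of $x$. By Stage 1, all members of $\mathcal G_0$ agree on the proper subsets of $S$. If $\mathrm{pa}(x)\ne S$, Lemma 2(2) would give $x\not\sim_S y$ throughout $\mathcal G_0$, contradicting $x\approx_S y$. □

**Stage 3.** Put $N_S(v):=\{u:u\approx_S v\}$, and call two vertices *$S$-twins* if they have the same set $N_S$. By reflexivity, twins are $\approx_S$-related. For each $S\in\mathcal F$ and each class of $S$-twins, choose any spanning tree on the class. Ask $(u,v\mid S)$ for every tree edge $uv$. This costs $O(n^3)$.

Next fix any $G_1\in\mathcal G_0$, and start a list with those members of $\mathcal F$ that are parent sets in $G_1$. Repeat the following two steps until nothing changes.

1. Add $S\in\mathcal F$ to the list if some answer received so far, with conditioning set $S$, contradicts $\approx_S$.
2. For each newly listed pair $\{p,q\}$, ask all queries with conditioning set $\{p,q\}$ and all visible order-two queries with endpoints $p,q$.

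A set added in step 1 is exceptional for the true graph, so by Lemma 7 it is a true parent set. The list therefore has at most $2n$ members. Each costs at most $2\binom n2$ queries, so Stage 3 costs $O(n^3)$.

### D.4 Correctness

**Lemma 8.** *Every set that is exceptional for the true graph $G$ is eventually listed.*

*Proof.* Fix a topological order of $G$, and define the *level* of a pair as the position of its later element. Suppose that $S$ is an unlisted exceptional set of maximum level. Take $x,y$ from Lemma 7, and drop the subscript $S$ from $\approx_S$ and $N_S$.

*The twin class of $x$.* Rule (R4), applied at $x$ and at $y$, gives $N(x)=N(y)$. It also shows that any two members of $N(x)$ are $\approx$-related. Let $C$ be the twin class of $x$.

The class $C$ contains all parents outside $S$ of its members. Indeed, let $v\in C$ and $p\in\mathrm{pa}(v)\setminus S$. Rule (R1) gives $N(p)\subseteq N(v)=N(x)$. In particular $p\in N(x)$, and hence $N(x)\subseteq N(p)$.

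Let $U$ be the set of descendants of $x$ in $C$, and put $Y:=C\setminus U$. Then $x\in U$ and $y\in Y$. Let $c$ be the first vertex of $U$ with a parent in $Y$, if there is one. Let $U_0$ be the set of vertices of $U$ before $c$, with $U_0=U$ if $c$ does not exist. We claim that
$$u\not\sim_S v\qquad\text{for all }u\in U_0,\ v\in Y. \tag{4}$$
For $u=x$ this is the local Markov property. Any other $u\in U_0$ has a parent that descends from $x$, and that parent lies outside $S=\mathrm{pa}(x)$. Every parent of $u$ outside $S$ lies in $C\setminus Y$ and precedes $u$, so it lies in $U_0$. Now (4) follows from (R3) by induction along the topological order.

*If $c$ does not exist,* the spanning tree of $C$ has an edge between $U$ and $Y$. By (4), its answer contradicts $\approx$. So $S$ is listed, a contradiction.

*If $c$ exists,* then $c\ne x$. Since the in-degree is at most two, $\mathrm{pa}(c)=Z:=\{p,q\}$ with $p\in U_0$ and $q\in Y$. We have $p\approx q$, and $p\not\sim_S q$ by (4). It suffices to show that $(p,q\mid S)$ is asked, because its answer would put $S$ on the list.

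If $Z\notin\mathcal F$, this query is asked in Stage 1. So let $Z\in\mathcal F$. We show that $Z$ is listed, so that step 2 asks the query. There are three cases.

- *$Z$ is exceptional for $G$.* Since $p$ descends from $x$ and $S=\mathrm{pa}(x)$, the level of $Z$ exceeds that of $S$. By the choice of $S$, the set $Z$ is listed.
- *$Z$ is exceptional for $G_1$.* By Lemma 7, $Z$ is a parent set in $G_1$, so it is listed from the start.
- *$Z$ is exceptional for neither graph.* Then $G$ and $G_1$ have the same relation $\sim_Z$. By Stage 1, they also have the same $\sim_{\{p\}}$ and $\sim_{\{q\}}$.

In the last case we check the remaining hypotheses of Lemma 6. The vertices $p,q$ are non-adjacent in $G$ because $S$ separates them. Since $p\approx q$, some member of $\mathcal G_0$ has $p\sim_S q$. Fix $s\in S$. Lemma 2(1) then forces $q\sim_{\{s\}}p$ in $G$.

An $\{s\}$-open walk from $q$ to $p$ must meet $S$, as otherwise it would be $S$-open. Its part up to the first visit to $S$ is collider-free and ends at a parent of $x$. Continuing along a directed path through $x$ to $p$ gives $q\sim_\varnothing p$. By Lemma 6, $Z$ is a parent set in $G_1$, so it is listed. □

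*Proof of Thm. 2.* For a listed $S$, all labels with conditioning set $S$ have been asked. For an unlisted $S\in\mathcal F$, Lemma 8 shows that the true labels are given by $\approx_S$. The protocol has thus determined all visible labels of order at most two. Prop. 1 gives $C^{\rm ad}(\Delta)\le f\bar f+O(n^3)$, which matches App. D.1.

Finally, $f\bar f\le\frac14\binom n2^2$ gives $D(n,2)\le n^4/16+O(n^3)$. Thm. 1(a) gives the reverse inequality, since $c_2=1/4$ and $M(n,2)=n^4/4+O(n^3)$. □

## E Proofs of the Exponential Separations

*Proof of Thm. 3.* Let $V=\{X,T,u_1,\dots,u_k\}\cup O$, where $O$ is an ordered set of $\ell$ further variables. For each $k$-element set $\sigma=\{o_1<\dots<o_k\}\subseteq O$, let $G^0_\sigma$ have the edges
$$X\to o\ \ (o\in O),\qquad o_i\to u_i\ \ (1\le i\le k),\qquad u_1\to\cdots\to u_k\to T.$$
Let $G^1_\sigma$ also contain $X\to T$. These graphs are connected and have in-degree at most two. They form the candidate class, and the summary records whether $X$ is a parent of $T$.

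Use Lemma 3 with $B=\{u_k\}$ and with $\Delta$ equal to the family of subsets of $O$ of size at most $k$. For each $v\in O\cup\{X\}$, the query $(T,v\mid B)$ is independent in every $G^0_\sigma$ and dependent in every $G^1_\sigma$. These queries are target-sufficient and visible after pooling, which proves claim 1.

The query $(X,T\mid\sigma)$ is dependent in every graph containing $X\to T$. It is independent in $G^0_\sigma$, because every walk from $X$ to $T$ uses an edge $o_i\to u_i$ whose tail lies in $\sigma$. These $\binom\ell k$ queries form a locally visible exact repair.

Now let $Z\in\Delta$ with $Z\ne\sigma$. Some $o_i\in\sigma$ lies outside $Z$, so the directed path
$$X\to o_i\to u_i\to\cdots\to u_k\to T \tag{5}$$
avoids $Z$. In a $Z$-open walk of $G^1_\sigma$, replace each traversal of the edge $X\to T$ by a traversal of (5). The result is a $Z$-open walk of $G^0_\sigma$. Conversely, every open walk of $G^0_\sigma$ is open in $G^1_\sigma$.

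So $G^0_\sigma$ and $G^1_\sigma$ agree on all locally visible queries whose conditioning set is not $\sigma$. A locally visible exact repair must therefore contain a query with conditioning set $\sigma$ for every $\sigma$. This proves claims 2 and 3.

Since $\binom\ell k\ge2$, no locally visible query is target-sufficient. At least two target-sufficient queries are visible after pooling. Hence the instance is baseline-robust.

Finally, $\sum_k\binom{n-2-k}{k}$ is the $(n-1)$st Fibonacci number and has at most $n$ non-zero terms. Its largest term is therefore $\Omega(\varphi^n/n)$. For large $n$ this term exceeds one, so it has $1\le k<\ell$. □

*Proof of Prop. 2.* Take $\ell=2k$ in both parts.

(i) Use the task above, and make visible only the queries $(X,T\mid Z)$ with $Z\in\Delta$. All of them are dependent in any graph containing $X\to T$. By (5), the only one that is independent in $G^0_\sigma$ has $Z=\sigma$. The task is repairable, and all $\binom\ell k$ queries of order $k$ must be asked on a graph containing $X\to T$.

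(ii) Let $V=\{X,T\}\cup O$ with $|O|=\ell$, and let $\Delta$ consist of the subsets of $O$ of size exactly $k$. The reference graph has an edge from $X$ to every other vertex and no other edges. For $\sigma\in\Delta$, let $G_\sigma$ have the edges $X\to o$ for $o\in O$ and $T\to o$ for $o\in O\setminus\sigma$. The summary records whether $X$ and $T$ are adjacent, so $(X,T\mid\varnothing)$ is target-sufficient.

Every visible label of the reference graph is "dependent". In $G_\sigma$, the query $(X,T\mid\sigma)$ is independent, because the children of $T$ are sinks outside $\sigma$. The task is therefore repairable.

Any other $Z\in\Delta$ contains a common child of $X$ and $T$ in $G_\sigma$, so $X\sim_Z T$. All remaining vertices are children of $X$, so by (R1) every label with conditioning set $Z$ is "dependent". On the reference graph, a protocol must therefore use each of the $\binom\ell k$ conditioning sets. □
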